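Claude

*Autonomous unpublished manuscript*

UDC 517.984

# On the singular spectrum of a control system on an infinite temporal tree

**Keywords:** temporal quantum graph, random coefficients, Weyl function, singular continuous spectrum, Hausdorff and packing dimensions.

The problem of bringing a system with aftereffect to rest at least cost goes back to Krasovskii [1]. Skubachevskii [2] solved it for equations of neutral type by reduction to a self-adjoint boundary value problem. Buterin [3, 4] carried this theory over to finite temporal trees, whose branches are alternative scenarios for the coefficients. For proportional delays, see Lednov [5].

In [6], Buterin considered the equation $y'+by=u$, $0<t<T$, where $b$ is random, may jump at integer times, and has a bounded countable set of states. The tree then has finitely many tiers but vertices of infinite degree. By Theorem 2 of [6], the operator $L$ of the boundary value problem for the optimal trajectory is self-adjoint and positive definite.

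On a finite tree more is true: $L$ has an orthonormal basis of eigenfunctions. This note determines how much of that survives under the assumptions of [6]. The spectrum always remains singular, but the eigenfunctions need not be complete. If the transition probabilities are uniformly $s$-summable, $0<s<1$, then the largest possible dimension of a spectral measure is exactly
$$d=d(s,T):=1-q^{T-1},\qquad q:=\frac{1-s}{1+s}.\tag{1}$$
The extremal process is a Markov chain. For independent identically distributed jumps, the Hausdorff dimension also cannot exceed $2s$, whatever the horizon.

The closest earlier results concern a single rank-one perturbation. That it can turn point spectrum into singular continuous spectrum is part of the Aronszajn–Donoghue theory [7, 8]. Del Rio, Jitomirskaya, Last and Simon [9] studied the dimensions of the perturbed measures, and proved that they vanish when the unperturbed weights decay faster than every power. General upper bounds for packing dimensions through Borel transforms are given in [10]. We know of no earlier sharp bound for power-law weights, even in the situation corresponding to $T=2$. Singular continuous spectrum is also known on sparse trees [11, 12], but those trees have infinite height.

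---

We use the setting of [6], including the dependent processes allowed by Remark 1 there. Let $\mathcal T$ be a rooted tree with at most countably many edges $e_j$, each parametrized by $t\in[0,1]$ in the direction away from the root. Only $e_1$ leaves the root, and every maximal path from the root has $T$ edges. Let $V_j$ index the edges leaving the end of $e_j$. They have conditional probabilities $\tilde p_\nu>0$, which sum to one when $V_j\ne\varnothing$. Put $\alpha_1=1$ and $\alpha_\nu=\tilde p_\nu\alpha_j$ for $\nu\in V_j$.

Each edge carries a coefficient $b_j\in\mathbb C$, and **throughout $\sup|b_j|<\infty$**. Write $\ell_jy=y_j'+b_jy_j$. The spaces $L_{2,\alpha}$ and $W^2_{2,\alpha}$ consist of tuples $y=[y_j]$ with $\sum\alpha_j\|y_j\|^2<\infty$, the norms being those of $L_2(0,1)$ and $W_2^2[0,1]$, respectively. The operator $L$ acts in $L_{2,\alpha}$ by
$$(Ly)_j=-y_j''-2i(\operatorname{Im}b_j)y_j'+|b_j|^2y_j$$
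on those $y\in W^2_{2,\alpha}$ that vanish at the root and at the leaves and satisfy, at each internal vertex,
$$y_\nu(0)=y_j(1)\quad(\nu\in V_j),\qquad \ell_jy(1)=\sum_{\nu\in V_j}\tilde p_\nu\ell_\nu y(0).\tag{2}$$
Denote its spectral projections by $E(\cdot)$. The spectral measure of a vector $f$ is $\langle E(\cdot)f,f\rangle_0$, where $\langle\cdot,\cdot\rangle_0$ is the inner product of $L_{2,\alpha}$.

In the *independent model*, the edges leaving every internal vertex carry the same states $\theta_l$ with the same probabilities $p_l$, $l\in\mathbb N$. For a general tree we consider the condition
$$\Sigma:=\sup_j\sum_{\nu\in V_j}\tilde p_\nu^{\,s}<\infty,\qquad 0<s<1,\tag{3}$$
which bounds the Rényi entropy of order $s$ of each jump.

**Theorem 1.** *The operator $L$ has no absolutely continuous spectrum. If (3) holds, then $E$ is carried by a Borel set of packing dimension, and hence of Hausdorff dimension, at most $d(s,T)$.*

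**Theorem 2.** *Let $0<s<1$, $T\ge2$ and $\varepsilon>0$. There is a tree with $T$ tiers, with $\Sigma\le1+\varepsilon$ and with pairwise distinct $b_j$ lying in a disc of radius $\varepsilon$, for which $L$ has a nonzero spectral measure vanishing on all Borel sets of Hausdorff dimension less than $d(s,T)$.*

Since the states are distinct, the process in Theorem 2 is a Markov chain.

**Theorem 3.** *Consider the independent model with $T\ge2$, and let $0<s<1$.*

*(a) For every infinite sequence $p_l>0$ with sum one, there are $b_1$ and bounded distinct $\theta_l$ for which $L$ has nonempty singular continuous spectrum.*

*(b) There is a model with $\sum p_l^s<\infty$ having a nonzero spectral measure that vanishes on all Borel sets of Hausdorff dimension less than $2s/(1+s)$.*

*(c) Whenever $\sum p_l^s<\infty$, the measure $E$ is carried by a Borel set of Hausdorff dimension at most $2s$.*

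---

We begin the proofs by reducing the problem to scalar functions. Multiplication by $\exp(i\int\operatorname{Im}b)$, with the integral taken along the path from the root, is unitary and replaces each $b_j$ by $\operatorname{Re}b_j$. **We therefore assume that all $b_j$ are real.** Conversely, the states in any example can afterwards be made distinct by adding small imaginary parts.

A Herglotz function is analytic in $\mathbb C_+$ with nonnegative imaginary part. It has the form
$$h(z)=\operatorname{Re}h(i)+\beta z+\int\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\,d\mu[h](x),\qquad\beta\ge0.$$
For a finite measure $\sigma$, put $G_\sigma(z)=\int(x-z)^{-1}d\sigma(x)$. We use the following standard facts (see, e.g., [13] for the first three).

- If $h\not\equiv0$, then $h(x+i0)$ is finite and nonzero almost everywhere.
- The absolutely continuous part of $\mu[h]$ has density $\pi^{-1}\operatorname{Im}h(x+i0)$. The singular part is carried by the points where $\operatorname{Im}h(x+iv)\to\infty$ as $v\downarrow0$.
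- If $h=g_1+g_2\tilde h$, with $\tilde h$ Herglotz and $g_1,g_2$ analytic and real on an open interval, then $\mu[h]=g_2\mu[\tilde h]$ there.
- Kolmogorov's weak-type inequality: for a bounded interval $\Lambda$,
$$\operatorname{mes}\{x\in\Lambda:|h(x+i0)|>t\}\le C_\Lambda|h(i)|/t.\tag{4}$$

Let $\mathcal T_j$ be the subtree starting with $e_j$, with weights divided by $\alpha_j$, and let $L_j$ be its operator. For $z\in\mathbb C_+$ there is a unique $\psi\in W^2_{2,\alpha}(\mathcal T_j)$ that solves $-\psi''+b^2\psi=z\psi$ on every edge, satisfies (2), vanishes at the leaves, and has $\psi_j(0)=1$. It is obtained by correcting a fixed cutoff function on $e_j$ by means of $(L_j-z)^{-1}$. Hence the Weyl functions
$$m_j(z):=\ell_j\psi(0),\qquad M_j(z):=\sum_{\nu\in V_j}\tilde p_\nu m_\nu(z)$$
are bounded on compact subsets of $\mathbb C_+$, uniformly in $j$.

Put
$$\rho=\sqrt{z-b^2},\qquad A_b=-\rho\cot\rho,\qquad B_b=\rho/\sin\rho.$$
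The function $A_b$ is Herglotz, with poles $b^2+\pi^2n^2$, $n\ge1$. On a terminal edge, $m_j=b_j+A_{b_j}$. On any other edge, (2) gives $\ell_j\psi(1)=M_j\psi_j(1)$. Solving the equation on $e_j$ and omitting the index $j$, we find
$$m=b+A_b-\frac{B_b^2}{F},\qquad F:=A_b-b+M,\qquad\psi(1)=-\frac{B_b}F.\tag{5}$$
Green's formula on this edge reads
$$\operatorname{Im}m=\operatorname{Im}z\int_0^1|\psi|^2dt+|\psi(1)|^2\operatorname{Im}M.\tag{6}$$
By induction, all $m_j$ and $M_j$ are Herglotz. With $\mu_j:=\mu[m_j]$, we have $\mu[M_j]=\sum\tilde p_\nu\mu_\nu$.

**Lemma 1.** *Let $S(t,z)=\sin(\rho t)/\rho$ with $b=b_1$. The spectral measure of any $f$ supported on $e_1$ is*
$$\Big|\int_0^1f(t)S(t,x)\,dt\Big|^2d\mu_1(x).$$
*If a Borel set $Z$ is null for all $\mu_j$, then $E(Z)=0$.*

*Proof.* On $e_1\times e_1$, the resolvent kernel is $S(\min(t,t'),z)\,\psi_1(\max(t,t'),z)$, where $\psi_1=\cos\rho t+(m_1-b_1)S$. Stieltjes inversion gives the first assertion.

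For the second, we may take $Z$ bounded. Every $y$ in the range of $E(Z)$ then belongs to the domain of $L$, and it vanishes on $e_1$ by the first assertion. So its restriction to $\mathcal T_\nu$, $\nu\in V_1$, lies in the domain of $L_\nu$. On this range, restriction intertwines the resolvents of $L$ and $L_\nu$, and hence their spectral projections. By induction on the number of tiers, the projection of $L_\nu$ for $Z$ is zero. Thus $y=0$. ∎

Fix a bounded open interval $\Lambda$ and $0<\varepsilon<1$. For real $n>0$, let $\Delta(\mu,n)$ be the infimum of $\mu(\Lambda\setminus Y)$ over unions $Y$ of at most $n$ closed intervals of length $\varepsilon$. In Lemma 2 and the proof of Theorem 1, constants do not depend on $j$, $n$ or $\varepsilon$.

**Lemma 2.** *For every nonterminal edge and $1\le n\le1/\varepsilon$,*
$$\Delta(\mu_j,Cn)\le C(n\varepsilon)^{-2}\,\Delta(\mu[M_j],n).$$

*Proof.* Take a union $Y$ of at most $n$ such intervals and put $\tau=\mu[M](\Lambda\setminus Y)$. Write $M=M^0+M^1$, where $M^1$ is the transform $G$ of the restriction of $\mu[M]$ to $\Lambda\setminus Y$. Define $F^0$ and $m^0$ by (5) with $M^0$ in place of $M$. Both are Herglotz, by (6). Also $|m^0(i)|\le C$, since $\operatorname{Im}F^0(i)\ge\operatorname{Im}A_b(i)\ge c>0$.

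Remove from $\Lambda\setminus Y$ the poles of $A_b$ and then the zeros of $F^0$. Between these poles, $F^0$ is strictly increasing on each component of $\Lambda\setminus Y$. So the remaining open set $\Omega$ has at most $Cn$ components. On each of them, $F^0$ and $m^0$ are real, analytic and increasing. We claim that
$$\int_\Omega(F^0)^2\,d\mu[-1/F]\le\tau.\tag{7}$$
This is clear if $\tau=0$. Otherwise consider the Herglotz function
$$\Pi:=\Big(\frac1{F^0}+\frac1{M^1}\Big)^{-1}=F^0-\frac{(F^0)^2}{F}.$$
As $v\to\infty$,
$$|\Pi(iv)|\le\big|\operatorname{Im}\big(1/M^1(iv)\big)\big|^{-1}\sim\tau/v.$$
Hence $\mu[\Pi]$ has total mass at most $\tau$. On $\Omega$ it equals $(F^0)^2\mu[-1/F]$, which proves (7).

Put $t=(n\varepsilon)^{-1}\ge1$ and $X=\{x\in\Omega:|m^0(x)|\le t\}$. By (5), $-B_b/F^0$ is the value at $1$ of the solution with $y(0)=1$ and $\ell y(0)=m^0$. Consequently $|B_b|\le Ct|F^0|$ on $X$, and
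$$\mu_j(X)=\int_XB_b^2\,d\mu[-1/F]\le Ct^2\tau.$$
By monotonicity of $m^0$, the set $\Lambda\setminus X$ has at most $Cn$ components. By (4), their total length is at most $n\varepsilon+C/t\le Cn\varepsilon$. They can therefore be covered by $Cn$ intervals of length $\varepsilon$. It remains to take the infimum over $Y$. ∎

*Proof of Theorem 1.* On terminal edges, $\mu_j$ is discrete. If all $\mu_\nu$, $\nu\in V_j$, are singular, then so is $\mu[M_j]$. Then $F(x+i0)$ is real and nonzero almost everywhere, and $\mu_j$ is singular by (5). Lemma 1 gives the first assertion.

Assume (3), and put $r=(1-s)/s$ and $d_k=1-q^{k-1}$. We show that, if $\mathcal T_j$ has $k$ tiers, then
$$\Delta(\mu_j,n)\le C\big(\varepsilon^{-d_k}/n\big)^r\qquad(n>0).\tag{8}$$
The masses $\mu_j(\Lambda)$ are uniformly bounded. For $k=1$, so is the number of atoms in $\Lambda$, and (8) follows.

Suppose that (8) holds for $k$ and that $\mathcal T_j$ has $k+1$ tiers. Allot at most $n\tilde p_\nu^s/\Sigma$ intervals to the branch $\nu$. Since $1-sr=s$,
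$$\Delta(\mu[M_j],n)\le C\sum_\nu\tilde p_\nu^{\,1-sr}\big(\varepsilon^{-d_k}/n\big)^r\le C\big(\varepsilon^{-d_k}/n\big)^r.$$
We have $r/(r+2)=q$, whence $2+rd_k=(r+2)d_{k+1}$. Lemma 2 now gives
$$\Delta(\mu_j,Cn)\le C\big(\varepsilon^{-d_{k+1}}/n\big)^{r+2}.$$
This implies the required bound when $\varepsilon^{-d_{k+1}}\le n\le1/\varepsilon$. For smaller $n$, use $\mu_j(\Lambda)\le C$. For larger $n$, cover all of $\Lambda$. Thus (8) holds for $k+1$.

Take $\varepsilon=2^{-N}$ and $n=N^{2/r}2^{Nd}$. We obtain unions $Y_N$ of at most $n$ intervals with $\mu_j(\Lambda\setminus Y_N)\le CN^{-2}$. By the Borel–Cantelli lemma, $\mu_j|_\Lambda$ is carried by the union of the sets $\bigcap_{N\ge N_0}Y_N$. Each of these has upper box dimension at most $d$. Take the countable union over $j$ and over intervals $\Lambda$ exhausting $\mathbb R$, and apply Lemma 1. ∎

---

**Example 1.** We now construct the tree of Theorem 2. The idea is to prescribe $\mu_1$ on a Cantor set and to read (5) backwards. Passing from a transform $G$ to $-1/G$ produces atoms in the gaps of the support. These atoms are then shared among subtrees with one tier fewer.

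Fix $\lambda>\pi^2$, put $\eta=1/d-1>0$, and for small $\delta>0$ set
$$\delta_n=\delta\,2^{-n/d}(n+1)^{-1/s}.$$
Then $2^{-1/d-1/s}\le\delta_{n+1}/\delta_n\le2^{-1/d}<1/2$. Start with $[\lambda,\lambda+\delta]$. In each *basic interval* of generation $n$, keep the two end intervals of length $\delta_{n+1}$. Let $\sigma_*$ be the probability measure giving mass $2^{-n}$ to each basic interval of generation $n$. For every $d'<d$ and every interval $I$, we have $\sigma_*(I)\le C_{d'}|I|^{d'}$. Hence $\sigma_*$ vanishes on sets of Hausdorff dimension less than $d$.

For $0\le n_0\le n_1<\infty$ and $K\ge1$, let $\mathcal M(n_0,n_1,K)$ consist of the probability measures of the following form. For some basic interval $I$ of generation $n_0$, the measure has exactly one atom in each basic interval of generation $n_1$ inside $I$, and no other mass. All these atoms have masses between $K^{-1}2^{n_0-n_1}$ and $K2^{n_0-n_1}$. We also put $\mathcal M(0,\infty,1)=\{\sigma_*\}$, with $I=[\lambda,\lambda+\delta]$.

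In Lemmas 3 and 4, constants may depend on $s,T,\lambda,K$, but not on $\delta,n_0,n_1$ or the measure.

**Lemma 3.** *If $\sigma\in\mathcal M(n_0,n_1,K)$, then*
$$-1/G_\sigma=z-\xi_0+G_{\hat\sigma},\qquad\xi_0\in I,\quad\hat\sigma(\mathbb R)\le\delta^2.\tag{9}$$
*The measure $\hat\sigma$ consists of distinct atoms $x_J\in J$, one for each basic interval $J\subset I$ of generation $n$, $n_0\le n<n_1$. Their masses satisfy*
$$\hat\sigma(\{x_J\})\asymp2^{n-n_0}\delta_n^2.\tag{10}$$

*Proof.* Expanding the Herglotz function $-1/G_\sigma$ at infinity gives (9). Here $\xi_0$ is the mean of $\sigma$ and $\hat\sigma(\mathbb R)$ is its variance. At every point of $\operatorname{supp}\sigma$,
$$\operatorname{Im}G_\sigma(x+iv)\ge\sigma([x-v,x+v])/(2v)\to\infty,$$
so $G_{\hat\sigma}(x+iv)$ stays bounded. This support is Lebesgue null, and therefore carries no mass of $\hat\sigma$. Thus $\hat\sigma$ consists of atoms of mass $1/G_\sigma'$ at the zeros of $G_\sigma$. There is exactly one zero in each bounded gap of the support, and there are no others.

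These gaps correspond bijectively to the intervals $J$. Namely, the gap $(x_-,x_+)$ of $J$ separates the mass in its two basic subintervals. Its length is at least $c\delta_n$, where $n$ is the generation of $J$.

For $n_0\le l\le n$, an interval of length $2\delta_l$ has $\sigma$-mass at most $4K2^{n_0-l}$. The quantity $2^{-l}/\delta_l$ grows by a factor of at least $2^\eta$ at each step. Summing over the scales $\delta_l$, we get, for $x\in I$, $a>0$ and $p=1,2$,
$$\int_{|t-x|\ge a\delta_n}|t-x|^{-p}\,d\sigma(t)\le C_a2^{n_0-n}\delta_n^{-p}.\tag{11}$$

Let $x$ lie in the right half of the gap, with $x_+-x\le\delta_l$ for some $l>n$. The interval $[x_+,x_++\delta_l]$ has mass at least $2^{n_0-l}/K$. (For $l>n_1$, use the atom at $x_+$.) By (11),
$$G_\sigma(x)\ge\frac{2^{n_0-l}}{2K\delta_l}-C\frac{2^{n_0-n}}{\delta_n}.$$
This is positive once $l-n$ exceeds a constant. The left half of the gap is symmetric. So the zero $x_J$ is at distance at least $c\delta_n$ from the support. Now (11) with $p=2$, together with $\sigma(J)\ge2^{n_0-n}/K$, yields $G_\sigma'(x_J)\asymp2^{n_0-n}\delta_n^{-2}$. ∎

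Let $\mathcal A$ be the real Banach algebra of bounded analytic functions on $|z-\lambda|<r_0$ that are real on the diameter, with the supremum norm. The radius $r_0$ is small and depends only on $\lambda$ and $T$. Put
$$w_k=2\pi^2/k^3,\qquad a_k=q^{k-1}(1+\eta)-\eta.$$
Then
$$1=a_1>\dots>a_T=0,\qquad(1+s)a_k=(1-s)a_{k-1}-2s\eta.\tag{12}$$
The equality $a_T=0$ is exactly formula (1).

**Lemma 4.** *Let $1\le k\le T$, and let $\delta$ be sufficiently small in terms of $s,T,\lambda,K$. Suppose that either $k<T$ and $\sigma\in\mathcal M(n_0,n_1,K)$ with $n_1<\infty$ and $n_0\ge a_kn_1$, or $k=T$ and $\sigma=\sigma_*$. Then there is a tree with $k$ tiers whose Weyl function in the disc is*
$$m_1=G_{w\sigma}+h,\qquad h\in\mathcal A,\quad\|h\|\le C,\quad|w-w_k|\le C\delta\ \text{ on }\operatorname{supp}\sigma.$$
*This tree has $\Sigma\le1+C\delta^{2s}$, and each of its coefficients is within $C\delta$ of one of the numbers $\sqrt{\lambda-\pi^2/l^2}$, $1\le l\le k$.*

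*Proof.* If $k=1$, then $n_0=n_1$, so $\sigma$ is a unit mass at some point $x$. Take one edge with $b=\sqrt{x-\pi^2}$. Then $m_1=2\pi^2/(x-z)+h$.

Let $k\ge2$, and assume the lemma for $k-1$ and all $K$.

*Step 1: dividing $\hat\sigma$ into blocks.* For $n_0\le n<n_1$, put $n'=\max\{n_0,\lceil a_{k-1}n\rceil\}\le n$. For each basic interval $I'\subset I$ of generation $n'$, form a block from the atoms $x_J$ with $J\subset I'$ of generation $n$. These blocks partition $\hat\sigma$.

Multiply a block by any positive function whose values differ by a factor of at most $3$, and normalize it. By (10), the result lies in $\mathcal M(n',n,K')$, with $K'$ depending only on $s,T,K$. Since $n'\ge a_{k-1}n$, the induction hypothesis applies to it.

There are $2^{n'-n_0}$ blocks of generation $n$. Each has mass at most $C\delta^22^{-n'-n_0-2\eta n}(n+1)^{-2/s}$. Therefore
$$\sum_{\rm blocks}(\text{mass})^s\le C\delta^{2s}\sum_n\frac{2^{(1-s)n'-(1+s)n_0-2s\eta n}}{(n+1)^2}\le C\delta^{2s}.\tag{13}$$
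To see the last inequality, note that the exponent is nonpositive when $n'=n_0$. Otherwise, by (12), it is at most $1+(1+s)(a_kn-n_0)\le1$.

*Step 2: the analytic part of (5).* Give the first edge the coefficient $b=\sqrt{\xi-\pi^2/k^2}$, where $\xi$ is a parameter close to $\lambda$. Attach to it, with probability $1-P$, a chain of $k-1$ edges with the same coefficient. The chain has Weyl function $g_\xi=b-\rho\cot((k-1)\rho)$. Attach also side branches with probabilities $\tilde p_\nu$ of total $P$. Then
$$F=R(z-\xi)-Pg_\xi+\sum_{\rm side}\tilde p_\nu m_\nu,\tag{14}$$
where
$$R(\zeta)=-\rho\big(\cot\rho+\cot((k-1)\rho)\big),\qquad\rho=\sqrt{\zeta+\pi^2/k^2}.$$
We have $R(0)=0$ and $u:=R'(0)=k/(2\sin^2(\pi/k))>0$. Choose $r_0$ so that, for $\xi$ near $\lambda$, the functions $A_b$, $B_b$ and $g_\xi$ are analytic on a larger disc. We also require $U_0:=R(z-\lambda)/(z-\lambda)$ to be invertible in $\mathcal A$.

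Our aim is to obtain $F=-U/G_\sigma$ with $U\in\mathcal A$ close to $U_0$. By (9),
$$-U/G_\sigma=(z-\xi_0)U-QU+G_{U\hat\sigma},\qquad(QU)(z):=\int\frac{U(z)-U(x)}{z-x}\,d\hat\sigma(x).\tag{15}$$
The maximum principle gives $\|Q\|\le C\delta^2$. Consider the equation
$$(z-\xi_0)U-QU=R(z-\xi)-Pg_\xi+H\tag{16}$$
for $(U,\xi)\in\mathcal A\times\mathbb R$. Regard $\xi_0$, the bounded operator $Q$, $H\in\mathcal A$ and $P\in\mathbb R$ as parameters.

At the parameter values $(\lambda,0,0,0)$, a solution is $(U_0,\lambda)$. The linearization there is
$$(\dot U,\dot\xi)\mapsto(z-\lambda)\dot U+\dot\xi R'(z-\lambda).$$
It is an isomorphism onto $\mathcal A$, because $u\ne0$. The implicit function theorem provides, for $\|H\|+|P|\le\delta$, a solution $U[H,P]$, $\xi[H,P]$ such that
$$\|U-U_0\|+|\xi-\lambda|\le C\delta.$$
It is Lipschitz in $(H,P)$, with a constant independent of $\sigma$ and $\delta$.

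*Step 3: choosing the side branches.* We add them in rounds. After $N$ rounds, let their total probability be $P_N$, and let
$$\sum_{\rm side}\tilde p_\nu m_\nu=G_{\phi_N\hat\sigma}+H_N,\qquad H_N\in\mathcal A.$$
Initially $P_0$, $\phi_0$ and $H_0$ are zero. On the atoms of $\hat\sigma$, we maintain the following estimate for the defect $D_N:=U[H_N,P_N]-\phi_N$:
$$|D_N-2^{-N}u|\le2^{-N-2}u.\tag{17}$$
It holds for $N=0$ if $\delta$ is small.

Given (17), the function $f=D_N-2^{-N-1}u$ lies between $2^{-N}u/4$ and $3\cdot2^{-N}u/4$. For each block, apply the induction hypothesis to the normalized restriction of $f\hat\sigma$. Attach the resulting tree with probability equal to the mass of that restriction divided by $w_{k-1}$. Then, uniformly,
$$\phi_{N+1}-\phi_N=f\,(1+O(\delta)),\qquad\|H_{N+1}-H_N\|+|P_{N+1}-P_N|\le C2^{-N}\delta^2.$$
In particular, $\|H_{N+1}\|+P_{N+1}\le2C\delta^2\le\delta$. The Lipschitz bound now gives
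$$D_{N+1}=2^{-N-1}u+O(2^{-N}\delta).$$
So (17) persists, provided that $\delta$ is below a threshold independent of $N$.

Let $H$ and $P$ be the limits of $H_N$ and $P_N$, and take $U=U[H,P]$ and $\xi=\xi[H,P]$. By (17), $\phi_N\to U$ uniformly on the atoms. Thus (14)–(16) give $F=-U/G_\sigma$, and (5) becomes
$$m_1=b+A_b+wG_\sigma,\qquad w:=B_b^2/U\in\mathcal A.$$
On the support of $\sigma$,
$$w=\frac{(\pi/k)^2}{u\sin^2(\pi/k)}+O(\delta)=w_k+O(\delta).$$
The difference $wG_\sigma-G_{w\sigma}$ is bounded in $\mathcal A$, as in (15). Finally, (13) gives
$$\sum_{\rm side}\tilde p_\nu^s\le C\delta^{2s}\sum_N2^{-Ns}\le C\delta^{2s}.$$
The bounds at the other vertices are inherited from the side branches. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $k=T$. Near $\lambda$ we obtain $\mu_1=w\sigma_*$ with $w>0$. Let $f=S(\cdot,\lambda)$ on $e_1$ and $f=0$ elsewhere. By Lemma 1, the spectral measure of $E([\lambda,\lambda+\delta])f$ is nonzero and absolutely continuous with respect to $\sigma_*$.

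All coefficients are within $\pi^2/\sqrt\lambda+C\delta$ of $\sqrt\lambda$. Choose $\lambda$ large and then $\delta$ small, and add distinct small imaginary parts to the coefficients. ∎

---

*Proof of Theorem 3.* First observe how to pass from $T=2$ to larger $T$. Suppose that a star with first coefficient $a$ has $\theta_1=\theta_2=a$ (before imaginary parts are added). In the independent model with the same states and $T>2$, choose an edge of tier $T-2$. The subtrees following it with states $\theta_1$ and $\theta_2$ are copies of the star. Place $p_2y$ on the first, $-p_1y$ on the second, and zero elsewhere. This map respects (2), intertwines the operators, and is a multiple of an isometry. Hence each spectral measure of the star is also one of $L$.

For (b), use the star from Theorem 2, for which $d(s,2)=2s/(1+s)$. Split its branch with coefficient $b_1$ into two branches of equal probability. This does not change $m_1$, and the observation applies.

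For (a), take $T=2$, $\lambda>\pi^2$ and $b_1=a=\sqrt{\lambda-\pi^2/4}$. Start with all $\theta_l=a$. Then $F=2A_a$ has a simple zero at $\lambda$. Fix a short closed interval $\Lambda\subset(\pi^2,\infty)$ centred at $\lambda$ and containing no other zero and no pole of $F$. We change the states $\theta_l$, $l\ge3$, one at a time, and each at most once.

After finitely many changes, $\mu[-1/F]$ has finitely many atoms in $\Lambda$, all interior. Let $x$ be one of them; its mass is $1/F'(x)$. Replacing an unused state $\theta_l$ by $\sqrt{x-\pi^2}$ adds $p_l\big(2\pi^2/(x-z)+O(1)\big)$ to $F$ near $\Lambda$. As $l\to\infty$, Rouché's theorem shows that the zero $x$ splits into two zeros
$$x\pm\big(2\pi^2p_l/F'(x)\big)^{1/2}(1+o(1)).$$
The derivative at each of them tends to $2F'(x)$. The other atoms in $\Lambda$, and the values of $F$ on compact subsets of $\mathbb C_+$, change arbitrarily little.

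Finitely many such splittings make all atoms in $\Lambda$ smaller than $1/n$. By compactness, there is then $v_n>0$ with
$$v_n\operatorname{Im}\big(-1/F(x+iv_n)\big)<1/n\qquad(x\in\Lambda).$$
Do this for $n=1,2,\dots$. At each change, take $l$ so large that the inequalities already obtained persist and the mass of $\Lambda$ stays above half its initial value.

The functions $F$ converge locally uniformly in $\mathbb C_+$, so the measures converge vaguely. The limiting measure gives positive mass to the closed interval $\Lambda$. Its mass at any $x\in\Lambda$ is at most $1/n$ for every $n$, and hence is zero. By (5), Lemma 1 and Theorem 1, the star has singular continuous spectrum. The initial observation extends this to all $T\ge2$.

For (c), we use the function from the Aronszajn–Donoghue theory
$$\Gamma(h,x):=\lim_{v\downarrow0}\frac{\operatorname{Im}h(x+iv)}v=\beta+\int\frac{d\mu[h](t)}{(t-x)^2}.$$
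Let $m_l^{(k)}$ be the Weyl function of the subtree with $k$ tiers and first state $\theta_l$. Put
$$M^{(k)}=\sum_lp_lm_l^{(k)},\qquad X_k=\{x:\Gamma(M^{(k)},x)<\infty\}.$$
Fix a measure $\kappa$ on a bounded interval $\Lambda$ such that $\kappa(I)\le|I|^\gamma$ for all intervals $I$, where $\gamma>2s$. We prove by induction that $\kappa(\Lambda\setminus X_k)=0$.

On $X_k$, the function $M=M^{(k)}$ has real boundary values, and
$$M(x)-M(x')=(x-x')\Big(\beta+\int\frac{d\mu[M](t)}{(t-x)(t-x')}\Big).$$
The space $L_2(\mu[M])$ is separable. So $X_k\cap\Lambda$ is a countable union of Borel sets $W$, on each of which $M$ is bounded and all vectors $(t-x)^{-1}$ make an angle less than $\pi/4$ with a fixed vector. In particular, $M$ is increasing on each $W$.

For a coefficient $b$ of the tree, the solution with $y(1)=1$ and $\ell y(1)=M(x)$ takes at $0$ the value
$$\Phi_b(x)=\cos\rho-(M(x)-b)\frac{\sin\rho}\rho=-\frac{F(x)}{B_b(x)}.$$
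By (6),
$$\Gamma(m_l^{(k+1)},x)\le C(x)\,\Phi_{\theta_l}(x)^{-2},\tag{18}$$
with $C(x)$ independent of $l$.

If $x\in W$ and $|\Phi_b(x)|<1/2$, then $|\sin\rho/\rho|\ge c_W>0$, so $|F(x)|\le C_W|\Phi_b(x)|$. Moreover, $A_b'\ge c>0$ on $\Lambda$ between the poles of $A_b$, whose number is bounded. Hence, for $0<h\le1/2$, the set $\{x\in W:|\Phi_b(x)|<h\}$ is covered by a bounded number of intervals of length $C_Wh$, uniformly in $b$. It follows that $\int_W|\Phi_b|^{-2s}d\kappa\le C_W$.

Therefore $\sum_l(p_l\Phi_{\theta_l}^{-2})^s<\infty$ for $\kappa$-almost every point of $W$. At such points $\sum_lp_l\Phi_{\theta_l}^{-2}<\infty$, and they belong to $X_{k+1}$ by (18). The case $k=1$ follows in the same way with $\Phi_b=\sin\rho/\rho$, whose zeros are simple. This completes the induction. Frostman's lemma now gives $\dim_H(\mathbb R\setminus X_k)\le2s$.

Finally, let $\mathcal T_j$ have $k+1\ge2$ tiers. The singular measure $\mu_j$ is carried by the points where $m_j(x+iv)$ is unbounded. In $X_k$, these points must be zeros of $\Phi_{b_j}$, and the covering above shows that there are only finitely many in each $W$. Thus $\mu_j$ is carried by $\mathbb R\setminus X_k$ together with a countable set. For terminal edges, $\mu_j$ is discrete. Lemma 1 completes the proof. ∎

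**Remark 1.** Suppose that the probabilities at each vertex, in decreasing order, are $O(l^{-\gamma})$ uniformly, with $\gamma>1$. Theorem 1 with $s\downarrow1/\gamma$ and Theorem 2 with $s=1/\gamma$ show that the largest dimension in this class is
$$1-\Big(\frac{\gamma-1}{\gamma+1}\Big)^{T-1}.$$
This tends to $1$ as $T\to\infty$, whereas for independent jumps the Hausdorff dimension stays at most $2/\gamma$. If the probabilities decay uniformly faster than every power, all spectral measures are zero-dimensional. By Theorem 3(a), however, no rate of decay guarantees a basis of eigenfunctions when infinitely many states are present.

The examples exhibit a singular continuous component, and $L$ may have eigenvalues as well. For the independent model with $\sum p_l^s<\infty$, the optimal Hausdorff bound is $2s/(1+s)$ when $T=2$. For $T\ge3$, we have shown only that it lies between $2s/(1+s)$ and $\min\{2s,d(s,T)\}$.
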